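# On the evaluation complexity of second-order methods for nonlinear least-$\ell_p$ problems and a threshold at the golden ratio

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the cost of bringing the $\ell_p$-norm of a smooth, possibly rank-deficient residual, or the gradient of this norm, below $\epsilon$. An evaluation supplies the residual, its Jacobian and one weighted sum of its Hessians. With this information, cubic regularization needs $\mathcal O(\epsilon^{-3/2})$ evaluations when $p=2$. We consider deterministic methods, residuals that are Lipschitz continuous together with their first two derivatives, and bounds independent of the numbers of variables and residuals. For every $1<p<\infty$, we prove that the optimal number of evaluations is $\epsilon^{-e(p)+o(1)}$, where
$$e(p)=\max\Big\{\frac32,\;1+\frac{p}{p^2+p-1}\Big\}.$$
The order $\epsilon^{-3/2}$ is attained for all $p>(1+\sqrt5)/2$, and no such method attains it for $p<(1+\sqrt5)/2$. The upper bounds count evaluations only, since our algorithm minimizes nonconvex models globally.

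# 1 Introduction

Fitting a model to data, or searching for a feasible point of a system of equations, usually means making a smooth residual $r:\mathbb R^n\to\mathbb R^m$ small in some norm. The Euclidean norm is the most common choice, while $\ell_p$-norms with $p<2$ are used to limit the influence of outliers. We consider the problem
$$\min_{x\in\mathbb R^n}\|r(x)\|_p,\qquad 1<p<\infty, \tag{1.1}$$
with no condition on $m$, $n$ or the rank of the Jacobian $J(x)$.

Regularized Gauss–Newton methods reach approximate first-order criticality for such problems in $\mathcal O(\epsilon^{-2})$ evaluations [3, 7, 13]. This order is optimal for methods of their type when only a Lipschitz Jacobian is assumed [16]. Cubic regularization [14] does better. For $p=2$, Cartis, Gould and Toint [4] proposed stopping when either $\|r\|_2$ or its gradient is at most $\epsilon$, and proved that $\mathcal O(\epsilon^{-3/2})$ evaluations suffice. The only second-order information they need at a point is the single matrix $\sum_i r_i\nabla^2r_i$. They remark, without proof, that the analysis carries over to $p>2$.

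The order $\epsilon^{-3/2}$ was later obtained for arbitrary norms, with a criticality measure based on linearization [6]. That method evaluates all $m$ Hessians at each iterate. The lower bound of order $\epsilon^{-3/2}$ in [1] applies already when $m=1$, so it does not distinguish between norms. The recent lower bounds in [10] concern an additive convex term accessed through its proximal map.

We ask how far the result of [4] extends beyond the Euclidean norm when only one weighted sum of Hessians is available per evaluation. For deterministic methods and dimension-free bounds, under the smoothness assumptions of Section 2.1, the optimal exponent turns out to be
$$e(p)\stackrel{\rm def}{=}\max\Big\{\frac32,\frac{2+\alpha_*}{1+\alpha_*}\Big\},\qquad \alpha_*\stackrel{\rm def}{=}p-\frac1p . \tag{1.2}$$
Its two branches meet where $p-1/p=1$, that is, at the golden ratio $\varphi=(1+\sqrt5)/2$. Thus the rate of cubic regularization survives for $\varphi<p<2$, although the objective then need not have a Lipschitz gradient. Below $\varphi$, the exponent is the one known for functions with $\alpha_*$-Hölder Hessians [5], and it tends to $2$ as $p\downarrow1$. We know of no earlier lower bound for (1.1) whose exponent depends on $p$, and of no earlier dimension-free $\mathcal O(\epsilon^{-3/2})$ bound with this information for any $p<2$.

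The threshold has an informal explanation. A weighted Hessian stays useful for as long as the weights $|r_i|^{p-1}\operatorname{sign}r_i$ change little in the dual norm $\ell_{p'}$. They change quickly when many residuals cluster near zero. We show that such a cluster makes either the short step unattractive or a longer step profitable, so the worst case has evenly spread residuals. The rate of change of the weights is then governed by $|t|^{p-2}$, which belongs to $L_{p'}(0,1)$ exactly when $p>\varphi$.

Section 2 states the assumptions and the algorithm, and Section 3 proves the upper bound. Section 4 constructs a family of hard residuals, from which Section 5 derives the lower bound. Section 6 lists what remains open.

# 2 The problem class and an algorithm

## 2.1 Assumptions, evaluations and termination

We write $\|\cdot\|$ for the Euclidean norm and $p'=p/(p-1)$. The function $\phi(t)=|t|^{p-1}\operatorname{sign}t$ is applied to vectors componentwise. Derivatives of $r$ are measured in the operator norms induced by $\|\cdot\|$ and $\|\cdot\|_p$. We assume the following.

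**AR.1** $r\in C^2(\mathbb R^n)$, and $\|r(x_0)\|_p\le1$ at the starting point $x_0=0$.

**AR.2** $\|J(x)\|\le1$ and $\|D^2r(x)\|\le1$ for all $x$.

**AR.3** $\|D^2r(x)-D^2r(z)\|\le\|x-z\|$ for all $x,z$.

Other constants reduce to these on dividing $r$ by the largest of them. An *evaluation* at $(x,y)\in\mathbb R^n\times\mathbb R^m$ returns
$$r(x),\qquad J(x),\qquad H(x,y)\stackrel{\rm def}{=}\sum_{i=1}^my_i\nabla^2r_i(x). \tag{2.1}$$
A deterministic method chooses each pair $(x,y)$, and its output, as arbitrary functions of $n$, $m$, $p$, the tolerances and the previous answers. Choosing $y$ after seeing $r(x)$ costs two evaluations. The output must satisfy the $\ell_p$ version of the test in [4],
$$\textbf{termination:}\qquad \|r(x)\|_p\le\epsilon_r\quad\text{or}\quad\|g_r(x)\|\le\epsilon_g, \tag{2.2}$$
where $\epsilon_r,\epsilon_g\in(0,1)$ and $g_r=J^T\phi(r/\|r\|_p)$ is the gradient of $\|r\|_p$ wherever $r\ne0$.

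## 2.2 A model and its error

In Sections 2 and 3, we fix $\alpha$ so that
$$\alpha=1\ \text{ if }p\ge2,\qquad\qquad 2/p'<\alpha<\alpha_*\ \text{ and }\ \alpha\le1\ \text{ if }p<2. \tag{2.3}$$
Since $\alpha_*=(p+1)/p'$, we may take $\alpha=1$ when $p>\varphi$, and $\alpha$ arbitrarily close to $\alpha_*$ otherwise. Note that $\alpha<2(p-1)$. In these two sections, $c$ and $C$ denote positive constants that depend only on $p$ and $\alpha$ and may change from line to line.

Let $R=\|r(x)\|_p\in(0,1]$. The rescaled residual $\hat r(s)=r(x+\sqrt R\,s)/R$ has a second derivative that is bounded by $1$ and $1$-Lipschitz. Set $b=r(x)/R$, $A=J(x)/\sqrt R$ and $H=H(x,\phi(b))$, so that $\|b\|_p=\|\phi(b)\|_{p'}=1$ and $\|H\|\le1$. Define
$$\Delta(s)=\tfrac1p\big(\|\hat r(s)\|_p^p-1\big),\qquad \mathcal M(s)=\tfrac1p\big(\|b+As\|_p^p-1\big)+\tfrac12s^THs,$$
$$\omega(s)=\|\phi(b+As)-\phi(b)\|_{p'} .$$
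As in Fletcher's composite model [9], the outer function is kept exactly in $\mathcal M$.

**Lemma 2.1.** Let AR.2–AR.3 hold. There is a constant $\kappa_E=\kappa_E(p,\alpha)$ such that
$$|\Delta(s)-\mathcal M(s)|\le\mathcal E(s)\stackrel{\rm def}{=}\kappa_E\big(\omega(s)\|s\|^2+\|s\|^{2+\alpha}\big)\qquad\text{for }\|s\|\le1. \tag{2.4}$$

**Proof.** Let $q=\hat r(s)-b-As$, so that $\|q\|_p\le\frac12\|s\|^2$. Then
$$\Delta(s)-\mathcal M(s)=\big[\phi(b)^Tq-\tfrac12s^THs\big]+\big[\phi(b+As)-\phi(b)\big]^Tq+\mathcal B,$$
where $\mathcal B$ is the first-order Taylor remainder of $\frac1p\|\cdot\|_p^p$ at $b+As$ with increment $q$. The first two terms are bounded in modulus by $\frac16\|s\|^3$ and $\frac12\omega(s)\|s\|^2$. If $p<2$, then $0\le\mathcal B\le C\|q\|_p^p\le C\|s\|^{2+\alpha}$. If $p\ge2$, then
$$0\le\mathcal B\le C(1+\|b+As\|_p)^{p-2}\|q\|_p^2\le C(1+\omega(s))\|s\|^4,$$
because $\|b+As\|_p^{p-1}\le1+\omega(s)$. □

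## 2.3 Description of the algorithm

Phase 1 minimizes the overestimate $\mathcal M+\mathcal E$ for as long as this promises enough decrease. Phase 2 is run once and locates a point satisfying (2.2). It combines a perturbation in the manner of Ekeland [8] with prox-linear steps [7, 13],
$$z^+=\arg\min_w\ \|r(z)+J(z)(w-z)\|_p+\gamma(w)+\tfrac12\|w-z\|^2, \tag{2.5}$$
where $\gamma$ is convex. The constant $\kappa_T$ comes from Lemma 3.2 below.

> **Algorithm 2.1: A two-phase method for (1.1).**
>
> Stop as soon as an iterate satisfies (2.2).
>
> **Phase 1:** For $k=0,1,\ldots$, do:
>
> 1. Set $R_k=\|r(x_k)\|_p$ and $h_k=\min\big\{1,\big(\epsilon_g/(8\kappa_T\sqrt{R_k})\big)^{1/(1+\alpha)}\big\}$.
> 2. Form $\mathcal M$ and $\mathcal E$ at $x_k$, and find a global minimizer $s_k$ of $\mathcal M+\mathcal E$ on $\|s\|\le1$.
> 3. If $(\mathcal M+\mathcal E)(s_k)\ge-h_k^{2+\alpha}$, go to Phase 2. Otherwise set $x_{k+1}=x_k+\sqrt{R_k}\,s_k$.
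>
> **Phase 2:**
>
> 1. With $\gamma(w)=\frac14\epsilon_g\|w-x_k\|$, iterate (2.5) from $x_k$ until an iterate $\bar z$ satisfies $\|\bar z^+-\bar z\|\le\epsilon_g/24$.
> 2. Add $2\|w-\bar z\|^2$ to $\gamma(w)$, and iterate (2.5) from $\bar z$.

# 3 Evaluation complexity of the algorithm

The difficulty is to control $\omega$ when $p<2$. We do so by comparing the curvature of $|\cdot|^p$ over a short step with a heavy-tailed average of its curvature over long steps. The next lemma is a finite-difference form of the superharmonicity of the Riesz kernel $|t|^{p-2}$ [11], and we prove it directly.

**Lemma 3.1.** Let $1<p<2$, $0<\beta<p-1$ and $\kappa=2+\beta$. There are $K\ge1$ and $c>0$ such that, for all real $z$ and $a$,
$$4\big(|z+a|^p+|z|^p-2|z+\tfrac a2|^p\big)-\int_K^\infty\frac{|z+ta|^p+|z-ta|^p-2|z|^p}{t^2}\,\frac{\beta K^\beta dt}{t^{1+\beta}}\ \ge\ c\min\{|z|^{p-\kappa}|a|^\kappa,|a|^p\}. \tag{3.1}$$
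The minimum is read as $|a|^p$ when $z=0$.

**Proof.** By homogeneity and continuity, assume that $z=1$ and $a\neq0$. Put
$$D(t)=\frac{|1+t|^p+|1-t|^p-2}{t^2},\qquad D_0=p(p-1),\qquad w(t)=t^2(D(t)-D_0).$$
Then $w(0)=w'(0)=0$ and $w''(t)=D_0(|1+t|^{p-2}+|1-t|^{p-2}-2)$. This is positive on $(0,1)$ and decreases to $-2D_0$ on $(1,\infty)$. Hence $w$ is positive on some interval $(0,t_*)$ and negative on $(t_*,\infty)$. The substitution $t=1/x$ gives
$$\int_0^\infty\frac{w(t)}{t^{2+p}}dt=\lim_{X\to\infty}\Big[\frac{(X+1)^{p+1}+(X-1)^{p+1}-2X^{p+1}}{p+1}-pX^{p-1}\Big]=0 .$$
For $u\ge0$, the function $\zeta(t)=\mathbf 1_{t\ge u}\,t^{p-1-\beta}$ is nondecreasing and unbounded. Therefore
$$\int_u^\infty\frac{w(t)}{t^{3+\beta}}dt=\int_0^\infty\frac{w(t)}{t^{2+p}}\big(\zeta(t)-\zeta(t_*)\big)dt<0 .$$
Let $\bar D(u)=\beta u^\beta\int_u^\infty D(t)t^{-1-\beta}dt$. The last inequality, continuity in $u$ and the bound $D(t)\le Ct^{p-2}$ show that, for some $c_1>0$,
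$$\bar D(u)\le Cu^{p-2}\quad\text{and}\quad D_0-\bar D(u)\ge c_1\min\{u^\beta,1\}\qquad\text{for all }u>0 .$$

The first term of (3.1) is $a^2$ times an average of $D_0|1+\theta a|^{p-2}$ over $\theta\in[0,1]$. So the left-hand side of (3.1) is at least
$$a^2\big[D_0(1+|a|)^{p-2}-\bar D(K|a|)\big].$$
Let $a_0=\min\{1,c_1/(2D_0)\}$ and $K\ge1/a_0$. For $|a|\le a_0$, the bracket is at least $c_1(|a|/a_0)^\beta-D_0|a|\ge\frac12c_1|a|^\beta$. For $|a|\ge a_0$, it is at least $[D_0(1+1/a_0)^{p-2}-CK^{p-2}]\,|a|^{p-2}$. Taking $K$ large completes the proof. □

We deduce that when the overestimate promises little decrease, the true residual also admits little decrease nearby.

**Lemma 3.2.** Let AR.2–AR.3 hold. There is $\kappa_T=\kappa_T(p,\alpha)$ with the following property. If $h\in(0,1]$ and $\mathcal M+\mathcal E\ge-h^{2+\alpha}$ on the unit ball, then
$$\|\hat r(s)\|_p\ge1-\kappa_Th^{2+\alpha}\qquad\text{for all }\|s\|\le h. \tag{3.2}$$

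**Proof.** Fix $s$ with $\|s\|\le h$, and let $a=As$. It suffices to show that $\Delta(s)\ge-Ch^{2+\alpha}$. The hypothesis and (2.4) give $\Delta(s)\ge-h^{2+\alpha}-2\mathcal E(s)$. It is therefore enough to prove that
$$\Delta(s)\ge0\qquad\text{or}\qquad\omega(s)\le Ch^\alpha. \tag{3.3}$$

Suppose first that $p<2$. Set $\kappa=\alpha p'$ and $\beta=\kappa-2$. By (2.3), $\kappa\le p'$ and $0<\beta<p-1$. Also $\beta<\alpha$, because $\alpha<2(p-1)$. Let
$$W=\sum_i\min\{|b_i|^{p-\kappa}|a_i|^\kappa,|a_i|^p\},\qquad\lambda=\max\{h,W^{1/\kappa}\}.$$
Since $|\phi(1+u)-1|^{p'}\le C\min\{|u|^\kappa,|u|^p\}$, we have $\omega(ts)\le C(|t|\lambda)^\alpha$ for $|t|\ge\frac12$. The hypothesis then yields
$$\mathcal M(ts)\ge-Ct^2h^2(|t|\lambda)^\alpha\qquad\text{for }\tfrac12\le|t|\le1/h. \tag{3.4}$$
Convexity of $\|\cdot\|_p^p$ gives $\mathcal M(ts)+\mathcal M(-ts)\ge-t^2h^2$ for every $t$. As $t\lambda>1$ when $t>1/h$, it follows that
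$$\frac{\mathcal M(ts)+\mathcal M(-ts)}{t^2}\ge-Ch^2\min\{1,(t\lambda)^\alpha\}\qquad\text{for all }t\ge1. \tag{3.5}$$

Now sum (3.1) over the pairs $(b_i,a_i)$. The measure in (3.1) has mass one, so the contributions of $s^THs$ cancel in the resulting inequality
$$4\mathcal M(s)-8\mathcal M(s/2)-\int_K^\infty\frac{\mathcal M(ts)+\mathcal M(-ts)}{t^2}\,\frac{\beta K^\beta dt}{t^{1+\beta}}\ge cW .$$
By (3.5) and $0<\beta<\alpha$, the integral is at least $-Ch^2\lambda^\beta$. Using (3.4) at $t=\frac12$ and then (2.4), we obtain
$$\Delta(s)\ge cW-Ch^2(\lambda^\alpha+\lambda^\beta).$$
Let $\Theta>1$ and suppose that $\lambda\ge\Theta h$. Then $W=\lambda^\kappa$ and $h^2\lambda^\beta\le\Theta^{-2}W$. Since $0<\kappa-\alpha<2$, also $h^2\lambda^\alpha\le h^{\kappa-\alpha}\lambda^\alpha\le\Theta^{\alpha-\kappa}W$. Thus $\Delta(s)\ge0$ if $\Theta$ is a large enough constant. If instead $\lambda<\Theta h$, then $\omega(s)\le Ch^\alpha$. This proves (3.3) for $p<2$.

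For $p\ge2$, let $W=\sum_i(|b_i|+|a_i|)^{p-2}a_i^2$. We have $|\phi(b_i+ta_i)-\phi(b_i)|\le C(|b_i|^{p-2}|a_i|+|a_i|^{p-1})$ for $|t|\le1$. Hölder's inequality and $\|b\|_p=1$ then give $\omega(ts)\le C(W^{1/2}+W^{1/p'})$. Writing second differences as averages of second derivatives shows that $4\mathcal M(s)-8\mathcal M(s/2)\ge cW-h^2$. The hypothesis at $s/2$ and (2.4) now imply
$$\Delta(s)\ge cW-Ch^2(1+W^{1/2}+W^{1/p'}).$$
This is nonnegative if $W\ge\Theta h^2$ for a large constant $\Theta$. Otherwise $\omega(s)\le Ch$, because $p'\le2$. □

The bound (3.2) confines Phase 2 to a region in which little work remains.

**Lemma 3.3.** Let AR.1–AR.3 hold. Phase 2 reaches (2.2) within $C(\epsilon_g^{-1}+\log\epsilon_r^{-1})$ evaluations.

**Proof.** Let $\Psi=\|r\|_p+\gamma$. By AR.2, the objective in (2.5) lies between $\Psi(w)$ and $\Psi(w)+\|w-z\|^2$. Hence, if $\gamma$ is $\mu$-strongly convex with $\mu\ge0$,
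$$\Psi(z^+)+\tfrac{1+\mu}2\|w-z^+\|^2\le\Psi(w)+\|w-z\|^2\qquad\text{for all }w. \tag{3.6}$$
Convexity of that objective also gives $\Psi\le\Psi(z)$ on the segment $[z,z^+]$.

Consider Step 1, and let $\varrho=\sqrt{R_k}\,h_k$. Phase 1 decreases the residual, so $R_k\le1$ and $\varrho\le1$. By (3.2) and the choice of $h_k$, we have $\|r\|_p\ge R_k-\epsilon_g\varrho/8$ on the ball of radius $\varrho$ about $x_k$. Thus $\Psi>R_k=\Psi(x_k)$ on its boundary, and the iterates stay inside. The total decrease of $\Psi$ is therefore at most $\epsilon_g/8$. By (3.6) with $w=z$, every step but the last decreases $\Psi$ by at least $\frac12(\epsilon_g/24)^2$. So Step 1 takes at most $1+144/\epsilon_g$ iterations.

Keep this $\Psi$, and let $z_*$ be a global minimizer of $\Psi+2\|\cdot-\bar z\|^2$. Then (3.6) gives
$$\Psi(\bar z^+)+\|z_*-\bar z\|^2\le\Psi(z_*)+2\|z_*-\bar z\|^2\le\Psi(\bar z^+)+2(\epsilon_g/24)^2 .$$
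Hence $\|z_*-\bar z\|\le\epsilon_g/16$. By optimality, either $r(z_*)=0$ or $\|g_r(z_*)\|\le\frac14\epsilon_g+4\|z_*-\bar z\|\le\frac12\epsilon_g$. In Step 2, (3.6) holds for the enlarged $\gamma$ with $\mu=4$, and the choice $w=z_*$ gives $\|z^+-z_*\|^2\le\frac25\|z-z_*\|^2$.

Finally, suppose that $\|z-z_*\|\le\delta\le\epsilon_r/4$. If $\|r(z_*)\|_p\le\epsilon_r/2$, then $z$ satisfies (2.2). Otherwise, Hölder continuity of $\phi$ gives $\|g_r(z)-g_r(z_*)\|\le C(\delta/\epsilon_r)^{\min\{1,p-1\}}$. So Step 2 ends within $C\log(2/(\epsilon_r\epsilon_g))$ iterations. □

We can now count all the evaluations. As in [4], we follow a fractional power of the residual norm.

**Theorem 3.4.** Let AR.1–AR.3 and (2.3) hold. Algorithm 2.1 satisfies (2.2) after at most
$$C\Big(\epsilon_g^{-\frac{2+\alpha}{1+\alpha}}+\log\epsilon_r^{-1}\Big) \tag{3.7}$$
evaluations, where $C$ depends only on $p$ and $\alpha$.

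**Proof.** Let $\theta=(2+\alpha)/(1+\alpha)\in(1,2)$. An accepted Phase 1 step has $\Delta(s_k)<-h_k^{2+\alpha}$. Since $\Delta\ge-1/p$, this forces $h_k<1$, and so
$$R_{k+1}=R_k\big(1+p\Delta(s_k)\big)^{1/p}\le R_k\big(1-h_k^{2+\alpha}\big)=R_k\big(1-c\,\epsilon_g^\theta R_k^{-\theta/2}\big).$$
Concavity of $t^{\theta/2}$ gives $R_{k+1}^{\theta/2}\le R_k^{\theta/2}-c\,\epsilon_g^\theta$. As $R_0\le1$, Phase 1 has at most $C\epsilon_g^{-\theta}$ iterations, each costing two evaluations. Lemma 3.3 accounts for the rest. □

# 4 A family of hard residuals

We now fix $p\in(1,2)$ and an integer $M\ge2$, and let $L$ be a large integer. The auxiliary notation of Sections 2.2–3 is no longer in use. From here on, $c$ and $C$ depend only on $p$ and $M$.

As in [1], the hard function is a chain whose variables must be discovered one at a time. Residuals of size $\rho$ can hide a polynomial of amplitude nearly $\rho^{2+\alpha_*}$, but only within distance about $\rho$ of the origin in the variables concerned. We therefore build the chain as a counter with $L+1$ digits on different scales, in which each digit is reset when the one above it advances.

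## 4.1 A chain on many scales

Set
$$\Lambda=128(M+1),\qquad K=16\sqrt{M+1},\qquad\eta=1/(16\Lambda K).$$
A *node* is a word $b$ of length at most $L$ in the letters $1,\dots,M$. Its length is its *level*, and it carries variables $v_{b,0},\dots,v_{b,M}$. Define recursively
$$\mathrm{list}(b)=v_{b,0},\ \mathrm{list}(b1),\ v_{b,1},\ \dots,\ \mathrm{list}(bM),\ v_{b,M},$$
with empty lists for words longer than $L$. Number the variables $v_1,\dots,v_T$ in the order of $\mathrm{list}(\emptyset)$, and let $j(i)$ be the level of $v_i$. Then $T>M^L$ and $|j(i+1)-j(i)|\le1$.

Each level may also have any number of *idle* coordinates. We write $v^{(j)}$ for the vector of all coordinates of level $j$, $\nabla_j$ for the gradient with respect to it, and $\bar v=\max_j\|v^{(j)}\|$.

Choose smooth nondecreasing functions $P,\Gamma,S$, all zero on $(-\infty,\frac1{40}]$, such that:

- $P'\le1$, and $P'=1$ on $[\frac1{20},\infty)$;
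- $\Gamma=2P$ on $(-\infty,3]$, $\Gamma\le8$, and $\Gamma$ is constant on $[4,\infty)$;
- $S=0$ on $(-\infty,2]$, $S=1$ on $[3,\infty)$, and $S'\le2$.

Define enabling factors, for $1\le k\le M$, by
$$E_{\emptyset,0}=1,\qquad E_{bk,0}=S(v_{b,k-1})\big(1-S(v_{b,k})\big),\qquad E_{b,k}=E_{b,k-1}S(v_{b,k-1}),$$
and write $E_i=E_{b,k}$ when $v_i=v_{b,k}$. With the convention $S(v_0)=1$, let
$$F(v)=\sum_{i=1}^T\Lambda^{-j(i)}\big[P(v_i)-E_i\Gamma(v_i)-\eta S(v_{i-1})v_i\big]. \tag{4.1}$$
The first lemma excludes approximate stationarity before the last variable has moved, even in the presence of radial confining forces.

**Lemma 4.1.** Let $\bar v\le2K$ and $v_T\le2$. Let $\mu_0,\dots,\mu_L\ge0$, with $\mu_j=0$ whenever $\|v^{(j)}\|\le K/2$. Then $\|\Lambda^j\nabla_jF(v)+\mu_jv^{(j)}\|>\eta/4$ for some $j$.

**Proof.** Suppose not. Differentiating (4.1) gives
$$\Lambda^{j(i)}\partial_iF=Z_i-\eta S(v_{i-1}),\qquad Z_i=P'(v_i)-E_i\Gamma'(v_i)-S'(v_i)(E_iA_i+B_i).$$
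Here $A_i\ge0$ comes from later variables of the same node. The term $B_i$ comes from at most two child nodes and from the product $S(v_i)v_{i+1}$, so
$$|B_i|\le16(M+1)/\Lambda+2K\eta\Lambda=\tfrac14 .$$
We record the consequences.

- **(a)** $Z_i=0$ if $v_i\le0$, and $Z_i=1$ if $v_i\ge4$.
- **(b)** If $E_i=0$, then $Z_i\ge0$, and $Z_i\ge\frac12$ when $v_i\ge\frac1{20}$.
- **(c)** If $E_i=1$ and $v_i\le3$, then $Z_i\le0$, and $Z_i\le-\frac12$ when $v_i\ge\frac1{20}$.

By (a) and our supposition, every $v_i<4$. Call $v_i$ *on* if $v_i>3$, and *off* if $v_i<\frac1{20}$.

We proceed by induction on the level. Assume that at level $j$ all $E_{b,0}$ vanish, except for at most one node, where $E_{b,0}=1$. This holds for $j=0$. Delete the positive variables of that node from $v^{(j)}$, and call the remaining vector $v'$. On its coordinates we have $v_iZ_i\ge0$, taking $Z=0$ on idle coordinates. Each level has at most $K^2$ variables above $2$, so at most $3K^2+1$ variables of level $j$ have $S(v_{i-1})\ne0$. Hence
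$$\mu_j\|v'\|\le\eta/4+\eta\sqrt{3K^2+1}\le2\eta K .$$
If $\mu_j>0$, then $\|v'\|\ge K/2-4\sqrt{M+1}=K/4$. In all cases, $\mu_j\le8\eta$.

Now go through the variables of each node of level $j$ in order. If $E_i=0$, then (b) forces $v_i$ to be off. If $E_i=1$, then (c) and $\mu_j\le8\eta$ force it to be on or off. In both cases the next enabling factor of the node is $0$ or $1$. The on variables of level $j$ therefore form an initial segment of the exceptional node. This proves the induction hypothesis at level $j+1$.

So every variable is on or off, and the on variables have $E_i=1$. Let $i<T$ be the last on index, with $i=0$ if there is none. We claim that $E_{i+1}=1$. This is clear if $i=0$. If $v_i=v_{b,k}$ with $k<M$, its successor is $v_{b(k+1),0}$, or $v_{b,k+1}$ when $b$ has level $L$. The claim then holds because $v_{b,k}$ is on and $v_{b,k+1}$ is off. If $v_i=v_{bk,M}$, its successor is $v_{b,k}$. Here $E_{bk,0}=1$, so $v_{b,k-1}$ is on and $E_{b,k}=1$.

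Since $v_{i+1}$ is off, (c) shows that its component of $\Lambda^j\nabla_jF+\mu_jv^{(j)}$ is at most $-\eta+8\eta/20<-\eta/4$. This is a contradiction. □

Next we replace $F$ by a polynomial and add the confinement.

**Lemma 4.2.** There are integers $d\ge2$ and $N\ge d+2$, depending only on $M$, and polynomials $\psi_1,\dots,\psi_T$ with the following properties. Each $\psi_i$ is divisible by $v_i$, has degree at most $d$, and has at most $C$ monomials, with coefficients bounded by $C$. It involves only variables of index at most $i+1$ and of level within one of $j(i)$. Moreover,
$$\hat F(v)=-\eta v_1+\sum_{i=1}^T\Lambda^{-j(i)}v_i^2\psi_i(v)+\sum_{j=0}^L\Lambda^{-j}\big(\|v^{(j)}\|/K\big)^{2N} \tag{4.2}$$
satisfies $\max_j\Lambda^j\|\nabla_j\hat F(v)\|\ge\eta/8$ whenever $v_T\le2$.

**Proof.** Expand the factors $1-S$ in (4.1). Then $F+\eta v_1$ is a sum of products of at most $M+3$ univariate factors. Assign each product to the largest index $i$ that occurs in it as an argument of $P$, $\Gamma$ or $S$. At most $M+4$ products are assigned to $i$. They involve only the variables permitted for $\psi_i$, and their weights are at most $\Lambda^{1-j(i)}$.

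For $f\in\{P,\Gamma,S\}$, the function $f'(t)/t^2$ is continuous. By Weierstrass' theorem, there is a polynomial $\tilde f$, divisible by $t^3$, with $|\tilde f'(t)-f'(t)|\le\delta t^2$ on $[-2K,2K]$. Replacing each $f$ by $\tilde f$ defines the $\psi_i$. For $\bar v\le2K$, the gradient of a product assigned to $i$ changes by at most $C\delta\Lambda^{-j(i)}v_i^2$, with $C$ independent of $\delta\le1$. Only three levels contribute to $\nabla_j$. We can therefore fix $\delta$, depending only on $M$, so that each $\Lambda^j\nabla_jF$ changes by at most $\eta/16$.

The last sum in (4.2) adds to $\Lambda^j\nabla_j$ a nonnegative multiple of $v^{(j)}$, of norm $(2N/K)(\|v^{(j)}\|/K)^{2N-1}$. For large $N$, this is at most $\eta/16$ when $\|v^{(j)}\|\le K/2$. Lemma 4.1 now gives the result for $\bar v\le2K$. If $\|v^{(j)}\|=\bar v>2K$, then
$$\Lambda^j\|\nabla_j\hat F\|\ge(2N/K)(\bar v/K)^{2N-1}-C\bar v^{d+1}\ge1,$$
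again for $N$ large enough. □

## 4.2 Writing the chain as an $\ell_p$-norm

We use the classical fact that translates of $|\cdot|^p$ generate a rich class of functions when $p$ is not an even integer; see [15]. What we need is a quantitative version that keeps the residuals smooth.

Let $s_\rho(t)=\sin(\rho t)/\rho$, with $s_0(t)=t$, and define
$$\Theta_\rho(a,Q)=\frac1p\int_1^2\big(|s_\rho(t+a)+Q|^p-|s_\rho(t+a)|^p\big)dt,\qquad f_\rho(a)=\int_1^2\phi(s_\rho(t+a))\,dt .$$
The function $f_\rho(a)$ is jointly smooth for $|a|\le\frac12$ and $0\le\rho\le1$, and
$$f_0^{(k)}(0)=(p-1)\cdots(p-k)\int_1^2t^{p-1-k}dt\ne0 .$$
Fix $\rho_0\in(0,1]$ such that $|f_\rho^{(k)}(0)|\ge c$ for $\rho\le\rho_0$ and $1\le k\le d$. Set
$$\tau=L^{-2},\qquad\rho_j=\rho_0\Lambda^{-j/(2+\alpha_*)},\qquad\nu_j=\tau^{\frac{d+2}{p-1}}\rho_j^{1/p'},\qquad G_j=\rho_j^{p+1}\nu_j\tau^{d+2}.$$
Because $p+1+1/p'=2+\alpha_*$, we have
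$$G_j=G_0\Lambda^{-j},\qquad\text{and also}\qquad G_j\le\tau^4(\tau\rho_j)^{p+1}. \tag{4.3}$$

Let $n=TD$, and divide the coordinates of $x$ into $T$ pools of size $D$, where pool $i$ has level $j(i)$. We use the scaled variables
$$x^{(j)}=\rho_ju^{(j)}=\tau\rho_jv^{(j)},\qquad\bar u=\tau\bar v .$$
A *selection* $\sigma$ picks one coordinate $\sigma_i$ from each pool $i$. Its scaled values are $u_i$ and $v_i$, and the other coordinates are idle. All estimates below are uniform in $D$ and $\sigma$. We write $\mathcal D_j=(v^{(j)})^T\nabla_j$ for the radial derivative at level $j$.

Let $\xi\in\mathbb R^n$ have independent coordinates, each distributed according to the Gauss–Hermite rule with $N+1$ nodes. This law is symmetric and finitely supported, and has the standard Gaussian moments up to order $2N$. Khintchine's inequality gives $\mathbb E|\xi^Ts|^k\le C_k\|s\|^k$. We also use that $\|\mathbb E[Z\xi]\|\le(\mathbb EZ^2)^{1/2}$ for scalar $Z$.

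For a multi-index $\gamma$, let $\mathrm{He}_\gamma=\prod_i\mathrm{He}_{\gamma_i}(\xi_{\sigma_i})$, with monic Hermite polynomials. Writing $\psi_i=\sum_\gamma\psi_{i,\gamma}v^\gamma$, define
$$\zeta_i=\sum_\gamma\frac{\psi_{i,\gamma}\,\tau^{d-|\gamma|}}{f^{(|\gamma|)}_{\rho_{j(i)}}(0)}\,\mathrm{He}_\gamma,\qquad Q_j=\nu_j\sum_{j(i)=j}u_i^2\zeta_i,\qquad a_j=\sum_{|l-j|\le1}(\xi^{(l)})^Tu^{(l)} .$$
Note that $|\zeta_i|\le C$ and $|Q_j|\le C\nu_j\bar u^2$. Let $\chi$ be a fixed smooth, radial, nonincreasing cutoff, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$.

For now, we index residuals by $(\theta,\xi)$ with $\theta\in[0,\pi]$, and use the norm $(\mathbb E\int_0^\pi|\cdot|^pd\theta)^{1/p}$. The variable $\theta$ is discretized at the end of this section. Each level $j$ has two blocks of residuals,
$$\sin(\theta+\rho_ja_j)+\chi(x)\,\mathbf 1_{[\rho_j,2\rho_j]}(\theta)\,\rho_jQ_j, \tag{4.4}$$
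$$(1+w_j(\theta))^{1/p}\sin\big(\theta+(\xi^{(j)})^Tx^{(j)}\big), \tag{4.5}$$
where $w_j$ is chosen in Lemma 4.4. Let $X_j$ and $Y_j$ be $1/p$ times the $p$th powers of their norms. The first block produces the polynomial terms of (4.2).

**Lemma 4.3.** Let $\|x\|\le1$. Then
$$\Big\|\nabla_v\Big(X_j-G_j\sum_{j(i)=j}v_i^2\psi_i\Big)\Big\|\le C\tau G_j(1+\bar v)^{d+2}. \tag{4.6}$$
If moreover $\|v^{(j)}\|=\bar v\ge1$, then
$$\Big|\mathcal D_j\sum_lX_l\Big|\le C\min\big\{G_j\bar v^{d+3},\ \tau^2\|x^{(j)}\|^{p+1}\big\}. \tag{4.7}$$

**Proof.** The integral of $|\sin|^p$ over a period does not depend on the phase. Hence, up to an additive constant,
$$X_j=\rho_j^{p+1}\,\mathbb E\,\Theta_{\rho_j}(a_j,Q_j).$$
We drop the subscript $j$ and split $\Theta_\rho=Qf_\rho(a)+\Omega(a,Q)$.

Let $k=|\gamma|\ge1$, and let $\mathcal R_k$ be the remainder in the degree-$k$ Taylor expansion of $f_\rho$ at $0$. Orthogonality of the Hermite polynomials gives
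$$\mathbb E[\mathrm{He}_\gamma f_\rho(a)]=f_\rho^{(k)}(0)\,u^\gamma+\mathbb E[\mathrm{He}_\gamma\mathcal R_k(a)].$$
The first terms on the right contribute exactly $G_j\sum v_i^2\psi_i$ to $X_j$. The derivative $f_\rho'(a)=\phi(s_\rho(2+a))-\phi(s_\rho(1+a))$ grows at most linearly, so $|\mathcal R_k(a)|\le C|a|^{k+1}$ and $|\mathcal R_k'(a)|\le C|a|^k$ for all real $a$. The remainders of order $k$ thus contribute a $v$-gradient of norm at most
$$C\rho^{p+1}\nu\,\tau^{d-k}\,\tau\,\bar u^{k+2}=C\tau G_j\bar v^{k+2}.$$

Hölder continuity of $\phi$ gives $|\partial_Q\Omega|\le C|Q|^{p-1}$. The derivative $\partial_a\Omega$ is the difference of the values of $\frac1p(|s+Q|^p-|s|^p)-Q\phi(s)$ at $s=s_\rho(2+a)$ and $s=s_\rho(1+a)$, so $|\partial_a\Omega|\le C|Q|^p$. Therefore $\Omega$ contributes a $v$-gradient of norm at most $C\rho^{p+1}\tau\nu^p(\bar u^{2p}+\bar u^{2p-1})$. Since $\nu^{p-1}\le\tau^{d+2}$, this proves (4.6).

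Only $X_{j-1}$, $X_j$ and $X_{j+1}$ depend on level $j$, so the first bound in (4.7) follows from (4.6). For the second, differentiation under the integral gives $|\partial_a\Theta_\rho|\le C|Q|^{p-1}$ and $|\partial_Q\Theta_\rho|\le(2+|a|+|Q|)^{p-1}$. For $|l-j|\le1$, and using $\|x^{(j)}\|=\rho_j\bar u$, we obtain
$$\begin{aligned}|\mathcal D_jX_l|&\le C\rho_j^{p+1}\big[\nu_j^{p-1}\bar u^{2p-1}+\nu_j\bar u^2(1+\bar u+\nu_j\bar u^2)^{p-1}\big]\\&\le C\|x^{(j)}\|^{p+1}\big[\nu_j^{p-1}\bar u^{p-2}+\nu_j\bar u^{1-p}+\nu_j+\nu_j^p\bar u^{p-1}\big].\end{aligned}$$
The last bracket is at most $4\tau^2$, because $\tau\le\bar u\le1/\rho_j$, $\nu_j\le\nu_j^{p-1}\le\tau^4$ and $\nu_j^p\le\tau^4\rho_j^{p-1}$. □

The second block produces the confinement.

**Lemma 4.4.** For large $L$, there are continuous functions $w_j$ with $|w_j|\le1$, independent of $D$ and $\sigma$, such that the following hold.

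(i) As $L\to\infty$, $G_j^{-1}\nabla_jY_j-\nabla_j(\|v^{(j)}\|/K)^{2N}\to0$, uniformly in $j$ and for bounded $\bar v$.

(ii) There is a constant $c_0\in(0,1]$ such that, for $\|x\|\le c_0$,
$$\mathcal D_jY_j\ge c\min\big\{G_j\|v^{(j)}\|^{2N},\ \tau\|x^{(j)}\|^{p+1}\big\}. \tag{4.8}$$

**Proof.** Let $V_j(t)=\tau t^{2N}(\beta_j^2+t^2)^{(p+1)/2-N}$, where $\beta_j>0$ is defined by
$$(2N-1)!!\;\tau\beta_j^{p+1-2N}(K\tau\rho_j)^{2N}=G_j .$$
By (4.3), $(\tau\rho_j/\beta_j)^{2N-p-1}\le\tau^3$. Direct calculation gives
$$V_j(t)\asymp\min\{G_j(t/(\tau\rho_j))^{2N},\ \tau|t|^{p+1}\},\qquad tV_j'\ge V_j,\qquad|t^lV_j^{(l)}|\le CV_j\quad(l\le4).$$
Let $U_j(t)=\sum_k\hat U_{j,k}e^{2\mathrm ikt}$ be the $\pi$-periodic extension of $V_j(t)\chi(2t)$ from $[-\pi/2,\pi/2]$. Split it by a smooth dyadic partition of unity. The piece supported where $|t|\asymp s$ has Fourier coefficients bounded by $CsV_j(s)\min\{1,|sk|^{-4}\}$. Summing over $k$ and over dyadic $s\le1$, and using $\beta_j\ge\tau\rho_L$, we get
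$$\sum_k(1+|k|)^{p+1}|\hat U_{j,k}|\le C\tau\sum_s\min\{1,(s/\beta_j)^{2N-p-1}\}\le C\tau L .$$
The standard expansion $|\sin\theta|^p=\sum_kb_ke^{2\mathrm ik\theta}$ has $b_0>0$, $b_{-k}=b_k$ and $b_{k+1}/b_k=(k-p/2)/(k+1+p/2)$. Hence $|b_k|\asymp(1+|k|)^{-p-1}$. The real function
$$w_j(\theta)=\frac p\pi\sum_k\frac{\hat U_{j,k}}{b_k}e^{-2\mathrm ik\theta}$$
is therefore continuous and bounded by $C/L$. With this choice, $Y_j=\text{const}+\mathbb E\,U_j(t)$, where $t=(\xi^{(j)})^Tx^{(j)}$.

For (i), the function $z\mapsto G_j^{-1}\tau\rho_jU_j'(\tau\rho_jz)$ is bounded in modulus by $C|z|^{2N-1}$. It converges to $2Nz^{2N-1}/((2N-1)!!\,K^{2N})$, locally uniformly in $z$ and uniformly in $j$. The moment bounds and the identity $\mathbb E(\xi^Ts)^{2N}=(2N-1)!!\,\|s\|^{2N}$ give (i).

For (ii), let $s=\|x^{(j)}\|>0$. If $s$ is small, the Paley–Zygmund and Markov inequalities give $\Pr(s/2\le|t|\le\frac12)\ge c$. Also $|U_j'|\le CV_j(1)$ everywhere. Thus
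$$\mathcal D_jY_j=\mathbb E[tU_j'(t)]\ge cV_j(s)-CV_j(1)s^{2N+2}.$$
Since $V_j(1)s^{2N}\le V_j(s)$, (4.8) follows for small $c_0$. □

Let $\tilde r$ consist of all the blocks (4.4) and (4.5), together with the scalar residual $(1-p\eta G_0\chi(x)v_1)^{1/p}$. Each of these, and its first three derivatives in $x$, is bounded by $C$. For the sines, this follows from the moment bounds and Hölder's inequality. The last term of (4.4) is $\chi$ times a quadratic form of norm at most $C\nu_j/\rho_j$, on a set of measure $\rho_j$, and $\nu_j\rho_j^{1/p-1}\le1$.

Finally, let $r_0(x)=c_1\|x\|(1-\chi(2x/c_0))$, where $c_1\in(0,\frac14]$ is small enough for the first three derivatives of $r_0$ to be bounded by $\frac12$. Define
$$r_\sigma=\big(\tfrac12,\ r_0,\ \tau\tilde r\big). \tag{4.9}$$
The map $\tau\tilde r$ and its first three derivatives are bounded by $C/L$. For large $L$, $r_\sigma$ thus satisfies AR.1–AR.3 with $\frac34$ in place of $1$.

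**Lemma 4.5.** There is a constant $C_0$ such that, for large $L$,
$$\|g_{r_\sigma}(x)\|\ge4\epsilon_L,\qquad\epsilon_L\stackrel{\rm def}{=}L^{-C_0}\Lambda^{-L(1+\alpha_*)/(2+\alpha_*)},$$
whenever $\|x\|\ge c_0$ or $v_T\le2$.

**Proof.** If $\|x\|\ge c_0$, then $r_0=c_1\|x\|$. The derivative of $\|r_\sigma\|_p$ along $x/\|x\|$ is then at least
$$\frac{c_1r_0^{p-1}-(C/L)^p}{(1+r_0)^{p-1}}\ge c .$$
Now let $\|x\|\le c_0$ and $v_T\le2$. Here $\|r_\sigma\|_p\le1$, and
$$\Phi\stackrel{\rm def}{=}\tfrac1p\|r_\sigma\|_p^p=\text{const}+\tfrac1pr_0^p+\tau^p\Big(-\eta G_0v_1+\sum_l(X_l+Y_l)\Big).$$
We show that $\|\nabla_j\Phi\|\ge c\tau^pG_j$ for some $j$.

Suppose that $\|v^{(j)}\|=\bar v\ge K_1$, for a large constant $K_1$. We have $\mathcal D_jr_0^p\ge0$. The linear term contributes to $\mathcal D_j$ only if $j=0$, and by (4.3) it then obeys the bound in (4.7). For $K_1$ and $L$ large, this term and (4.7) together are at most half of the lower bound (4.8). Hence $\mathcal D_j\Phi\ge c\tau^pG_j\bar v$, which gives the claim.

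Suppose instead that $\bar v\le K_1$. Then $\|x\|\le C\tau$, so $r_0$ vanishes near $x$. By (4.3), (4.6) and Lemma 4.4(i), the difference $\tau^{-p}G_j^{-1}\nabla_j\Phi-\Lambda^j\nabla_j\hat F$ tends to zero uniformly as $L\to\infty$. The claim follows from Lemma 4.2.

Returning to the variables $x$, we obtain $\|g_{r_\sigma}\|\ge c\tau^{p-1}G_j/\rho_j\ge c\tau^C\rho_L^{1+\alpha_*}$. □

To make $m$ finite, partition $[0,\pi]$ into intervals $I$ whose endpoints include all the $\rho_j$ and $2\rho_j$. In each block, keep one residual for every pair $(I,\xi)$, namely its value at the midpoint of $I$ multiplied by $(|I|\Pr(\xi))^{1/p}$. The derivative bounds are unchanged, and so is the argument for $\|x\|\ge c_0$. On $\|x\|\le c_0$, the Riemann sums for $\Phi$ and $\nabla\Phi$ converge uniformly, and there are finitely many selections. For given $L$ and $D$, we may therefore fix a partition for which Lemma 4.5 holds, for all $\sigma$, with $3\epsilon_L$ in place of $4\epsilon_L$.

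# 5 Is the exponent in (3.7) optimal?

It remains to hide the selection from the method. We use a resisting oracle [1, 12] that acts on the weights $y$ as well as on the points $x$.

**Theorem 5.1.** Let $1<p<2$ and $\delta>0$. For all sufficiently small $\epsilon_g$, there are dimensions $n$ and $m$ with the following property. For every $\epsilon_r<\frac12$, every deterministic method using (2.1) needs at least
$$\epsilon_g^{-\frac{2+\alpha_*}{1+\alpha_*}+\delta}$$
evaluations to satisfy (2.2) on some $r:\mathbb R^n\to\mathbb R^m$ obeying AR.1–AR.3.

**Proof.** Fix $M$ and a large $L$. By (4.4) and (4.9),
$$r_\sigma(x)=r_{\rm base}(x)+\chi(x)\sum_{i=1}^T(\mathbf e_{\sigma_i}^Tx)^2\,\iota_{j(i)}\zeta_i,$$
where $\mathbf e_k$ denotes a coordinate vector. Here $r_{\rm base}$ depends on $\sigma$ only through $\sigma_1$. The linear maps $\iota_j:L_2(\xi)\to\ell_p^m$ do not depend on $\sigma$, and have norm at most $\tau\nu_j\rho_j^{1/p-1}\le1$. The function $\zeta_i$ depends only on $\sigma_1,\dots,\sigma_{i+1}$.

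Denote the queries by $(x_t,y_t)$, $t\ge1$. We treat the output as a further query, and repeat it if the method stops early. Let $\Pi_i$ be the orthogonal projection of $\mathbb R^n$ onto $\operatorname{span}\{x_t:t<i\}$. Let $\Pi_i'$ be that of $L_2(\xi)$ onto $\operatorname{span}\{\iota_{j(i)}^*y_t:t<i\}$. Answer query $t<T$ using
$$r^{(t)}(x)=r_{\rm base}(x)+\chi(x)\sum_{i\le t}\big(x^T(I-\Pi_i)\mathbf e_{\sigma_i}\big)^2\,\iota_{j(i)}(I-\Pi_i')\zeta_i .$$
For $i>t$, the $i$th term vanishes at $x_t$ together with its Jacobian, and its inner product with $y_t$ vanishes identically. So the first $T-1$ answers are all correct for $r\stackrel{\rm def}{=}r^{(T)}$.

Choose the $\sigma_i$ independently and uniformly from their pools. By induction, query $t$ depends only on $\sigma_1,\dots,\sigma_t$. Thus $\Pi_i$ and $\Pi_i'$ do not depend on $\sigma_i$.

Now fix all entries of $\sigma$ except $\sigma_i$. Since $v_i$ divides $\psi_i$, the function $\zeta_i$ has mean zero in $\xi_{\sigma_i}$, given the other coordinates of $\xi$. The $D$ possible functions $\zeta_i$ are therefore mutually orthogonal, as are the $D$ possible vectors $\mathbf e_{\sigma_i}$. Both projections have rank less than $T$, so Bessel's inequality gives
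$$\mathbb E_\sigma\sum_{i=1}^T\big(\|\Pi_i\mathbf e_{\sigma_i}\|^2+\|\Pi_i'\zeta_i\|_{L_2}^2\big)\le CT^2/D .$$

Fix a selection for which the sum is at most this bound. Then $r-r_\sigma$ and its first three derivatives are bounded by $CT^2/\sqrt D$. Both residuals have norm at least $\frac12$ everywhere. For $D$ large enough in terms of $p$, $M$ and $L$, it follows that $r$ satisfies AR.1–AR.3 and that $\|g_r-g_{r_\sigma}\|\le\epsilon_L$.

Moreover, if $t<T$ and $\|x_t\|\le c_0$, then $|\mathbf e_{\sigma_T}^Tx_t|\le\|\Pi_T\mathbf e_{\sigma_T}\|\le\tau\rho_0$ for large $D$. So $v_T\le1$ at $x_t$. The discretized form of Lemma 4.5 now yields
$$\|r(x_t)\|_p\ge\tfrac12\quad\text{and}\quad\|g_r(x_t)\|\ge2\epsilon_L\qquad\text{for all }t<T .$$
Hence at least $T-1\ge M^L$ evaluations are needed when $\epsilon_g\le\epsilon_L$.

Take the largest $L$ with $\epsilon_g\le\epsilon_L$. As $\epsilon_g\to0$,
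$$\frac{\log M^L}{\log(1/\epsilon_g)}\longrightarrow\frac{2+\alpha_*}{1+\alpha_*}\cdot\frac{\log M}{\log(128(M+1))}.$$
Choosing $M$ large in terms of $\delta$ completes the proof. □

We can now combine the two bounds. Let $\mathcal N_p(\epsilon)$ be the least number of evaluations with which, in all dimensions $n$ and $m$, some deterministic method satisfies (2.2) with $\epsilon_r=\epsilon_g=\epsilon$ for every $r$ obeying AR.1–AR.3.

**Corollary 5.2.** For every $1<p<\infty$,
$$\lim_{\epsilon\to0}\frac{\log\mathcal N_p(\epsilon)}{\log(1/\epsilon)}=e(p).$$
If $p>\varphi$, then $\mathcal N_p(\epsilon)=\Theta(\epsilon^{-3/2})$.

**Proof.** In view of Theorems 3.4 and 5.1, we only need $\mathcal N_p(\epsilon)\ge c\,\epsilon^{-3/2}$ for small $\epsilon$. We use the following result [1, Proposition 1 and Lemmas 2–3]. There is a numerical constant $\ell$ such that, for every $T$ and every deterministic method with access to all derivatives, some smooth $f$ has these properties:

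- $f(0)-\inf f\le12T$ and $\|\nabla f\|\le23\sqrt T$;
- $\nabla f$ and $\nabla^2f$ are $\ell$-Lipschitz;
- $\|\nabla f\|>1$ at the first $T$ iterates.

Take $h=\sqrt{\ell\epsilon}$, $T=\lfloor\ell/(48h^3)\rfloor$ and the scalar residual $r(x)=\frac34+\ell^{-1}h^3(f(x/h)-f(0))$. For small $\epsilon$, it satisfies AR.1–AR.3 and $r\ge\frac12$, while $\|g_r\|>\epsilon$ at those iterates. □

Three remarks follow.

- The loss below $\varphi$ is due to the restriction to one weighted Hessian. If all $m$ Hessians are supplied, the norm of the second-order Taylor polynomial of $\hat r$ approximates $\|\hat r(s)\|_p$ within $\|s\|^3/6$. Minimizing the resulting overestimate gives either $\|\hat r(s)\|_p<1-h^3$, or (3.2) with $\alpha=1$ and $\kappa_T=4/3$. The rest of Section 3 then yields $\mathcal O(\epsilon^{-3/2})$ for every $p$, in agreement with [6].
- In particular, for $p<\varphi$ the number of residuals in Theorem 5.1 must grow as $\epsilon_g\to0$. We have made no attempt to keep $n$ or $m$ small.
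- The proof of Theorem 5.1 is unchanged if each evaluation reveals the whole function $y^Tr(\cdot)$. Higher derivatives of the weighted sum therefore cannot lower the exponent when $p<\varphi$.

# 6 Conclusions

For deterministic methods that see the residual, its Jacobian and one weighted Hessian, we have found the optimal dimension-free exponent of least-$\ell_p$ problems under AR.1–AR.3, for every $1<p<\infty$. The $\mathcal O(\epsilon^{-3/2})$ bound of [4] extends, with a different algorithm, to all $p$ above the golden ratio. It extends to no $p$ below it. For instance, the optimal exponent at $p=3/2$ is $17/11$.

For $p\le\varphi$, our bounds differ by a factor $\epsilon^{-o(1)}$, and we do not know whether $\mathcal O(\epsilon^{-3/2})$ holds at $p=\varphi$ itself. Theorem 5.1 does not cover randomized methods, and the optimal dependence on $m$ is open. Algorithm 2.1 also uses known smoothness constants and solves nonconvex subproblems globally. It remains to find an adaptive method with tractable subproblems that achieves the same bound.
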